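# A short proof of sign constancy and extrapolation for the penalized Huber loss

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the penalized Huber loss approximation to Basis Pursuit for a matrix of full row rank. Kızılkale and Pınar showed that if both problems have unique solutions for small values of the tuning constant, then the sign vector of the minimizer is eventually constant and one linear solve leads to the Basis Pursuit solution. We prove this theorem, and its version for extreme point minimizers, from a single observation: for a small tuning constant, the right-hand side lies in the cone generated by the signed columns that the minimizer selects. The rest is substitution into the optimality condition. The proof does not need uniqueness in Basis Pursuit, and it gives a formula for a threshold below which extrapolation from extreme point minimizers is exact.

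**Keywords** Basis pursuit · Huber loss function · Sign constancy · Extrapolation · Finitely generated cones

## 1 Introduction and background

The aim of this note is to give a short, self-contained proof of the main result of Kızılkale and Pınar (2021). Throughout, $A\in\mathbb R^{m\times n}$ has rank $m<n$ and columns $a_1,\dots,a_n$, and $b\in\mathbb R^m$. Sparse solutions of $Ax=b$ are commonly sought through the Basis Pursuit problem (Chen et al. 1998)

$$\min_x\{\|x\|_1 : Ax=b\}. \tag{1}$$

Its penalized Huber loss approximation, with tuning constant $\gamma>0$, is

$$\min_x\Big\{\frac1{2\gamma}\|b-Ax\|_2^2+\sum_{i=1}^n\rho(x_i)\Big\},\qquad 
\rho(t)=\begin{cases}t^2/(2\gamma)&\text{if }|t|\le\gamma,\\ |t|-\gamma/2&\text{otherwise.}\end{cases} \tag{2}$$

The objective of (2) is convex, differentiable and coercive, so its set of minimizers $X^\gamma$ is non-empty and convex.

The *sign vector* $s=s^\gamma(x)\in\{0,\pm1\}^n$ has $s_i=\operatorname{sgn}(x_i)$ if $|x_i|>\gamma$, and $s_i=0$ otherwise. We associate with it the diagonal matrix $W$ with $W_{ii}=1-s_i^2$. Setting the gradient to zero shows that $x\in X^\gamma$ if and only if

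$$A^T\xi=\frac1\gamma Wx+s,\qquad\text{where }\ \xi=\frac1\gamma(b-Ax). \tag{3}$$

In particular, at a minimizer,

$$\|A^T\xi\|_\infty\le1,\qquad (A^T\xi)_i=s_i\ \text{ whenever } s_i\neq0. \tag{4}$$

*Extrapolation* replaces a minimizer $x$ by $x+\gamma d$, where

$$(A^TA+W)\,d=s. \tag{5}$$

The main result of Kızılkale and Pınar (2021, Theorems 1 and 2) assumes that (1) has a unique solution $x_0$, and that (2) has a unique minimizer $x^\gamma$ for all small $\gamma$. It states that, for all small $\gamma$, the vector $s^\gamma(x^\gamma)$ is constant, it agrees with $\operatorname{sgn}(x_0)$ on the support of $x_0$, and $x^\gamma+\gamma d=x_0$. Their Proposition 5 extends extrapolation to extreme points of $X^\gamma$ without uniqueness assumptions. These statements are contained in Theorems 2 and 1 below, respectively.

The original argument proves that the minimizers approach the solution set of (1), and expands them by a singular value decomposition. It then applies the perturbation theorem of Mangasarian and Meyer (1979) to a dual quadratic program, and studies a sign vector that recurs along a sequence $\gamma_k\searrow0$. Related results for overdetermined $\ell_1$ estimation are due to Madsen and Nielsen (1993), Li and Swetits (1998) and Pınar (2004). For the Lasso, affine formulas for the solution at small parameter values appear in Fuchs (2004) and Duval and Peyré (2015). González-Sanz and Nutz (2024) determine the exact threshold for quadratic regularization of a linear program over a polytope.

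The shortest other route we know is the standard argument for piecewise linear solution paths, given for the Lasso under a rank assumption in Mairal and Yu (2012, Lemma 2). Two minimizers with the same signs are joined by a segment of minimizers, so the path has a last linear piece. To obtain extrapolation in this way, one must still pass to the limit along that piece, prove that its endpoint is feasible and optimal for (1), and identify its slope.

We instead produce the endpoint first, from one minimizer at one value of $\gamma$ (Lemma 2). Extrapolation and sign constancy then follow together by substitution (Proposition 1). There is no limit of minimizers, no analysis of the path and no appeal to a duality theorem. The ingredients are classical. Proposition 1 combines the segment argument just mentioned with the usual dual certificate for (1), cf. Fuchs (2004). The device behind Lemma 2, that finitely many closed polyhedra missing a point stay at a positive distance from it, is familiar from Robinson (1981). Our contribution is to apply it to the cones defined below, which makes the remaining machinery unnecessary.

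Section 2 contains these two steps. Section 3 treats extreme points, and Sect. 4 deduces the main theorem.

## 2 Extrapolation from a conforming solution

We say that $z\in\mathbb R^n$ *conforms* to $s\in\{0,\pm1\}^n$ if each $z_i$ is a non-negative multiple of $s_i$. Let

$$C_s=\{Az: z\text{ conforms to }s\},$$

the cone generated by $s_1a_1,\dots,s_na_n$. The following textbook fact is proved only for completeness.

**Lemma 1** *Each cone $C_s$ is closed.*

*Proof* Write a point of $C_s$ as $Az$, with $z$ conforming to $s$ and of smallest support. The columns of $A$ on this support are linearly independent, since otherwise we could move $z$ along a null vector of these columns until a first component vanished. Hence $C_s$ is a finite union of cones with linearly independent generators. Each is the image of a closed orthant under an injective linear map, and so is closed. □

Define

$$\delta=\min_{s:\ b\notin C_s}\operatorname{dist}(b,C_s),\qquad 
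R=\max_{\|A^T\xi\|_\infty\le1}\|(I+AA^T)\xi\|_2,\qquad \bar\gamma=\frac{\delta}{R},$$

where distances are Euclidean and the minimum over an empty set is $+\infty$. We have $\delta>0$ because there are finitely many cones, all closed. We have $0<R<\infty$ because $A^T$ is injective. Thus $\bar\gamma>0$.

**Lemma 2** *Let $0<\gamma<\bar\gamma$, $x\in X^\gamma$ and $s=s^\gamma(x)$. Then $Az=b$ has a solution that conforms to $s$.*

*Proof* Let $y=x-\gamma A^T\xi$. By (3), $y_i=0$ if $s_i=0$, and $y_i=s_i(|x_i|-\gamma)$ otherwise. So $y$ conforms to $s$, and by (4),

$$\operatorname{dist}(b,C_s)\le\|b-Ay\|_2=\gamma\|(I+AA^T)\xi\|_2\le\gamma R<\delta .$$

By the definition of $\delta$, this forces $b\in C_s$. □

Any such solution is the endpoint we are looking for.

**Proposition 1** *Let $\gamma>0$, $x\in X^\gamma$ and $s=s^\gamma(x)$. Suppose that $z$ conforms to $s$ and $Az=b$, and put $d=(z-x)/\gamma$. Then*

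(a) *$d$ solves (5);*

(b) *$z=x+\gamma d$ solves (1);*

(c) *for every $t\in(0,\gamma]$, the point $x_t=z-td$ lies in $X^t$, and $s^t(x_t)=s$.*

*Proof* (a) Since $Az=b$ and $Wz=0$, we have $Ad=\xi$ and $Wd=-Wx/\gamma$. Thus (3) reads $A^TAd=-Wd+s$.

(b) For any $u$ with $Au=b$, (4) gives

$$\|z\|_1=z^TA^T\xi=b^T\xi=u^TA^T\xi\le\|u\|_1 .$$

(c) We have

$$\frac{x_t}{t}=\frac x\gamma+\Big(\frac1t-\frac1\gamma\Big)z .$$

The last term conforms to $s$. Adding it leaves the components with $s_i=0$ unchanged, and can only move the others further beyond $\pm1$. Hence $s^t(x_t)=s$ and $Wx_t/t=Wx/\gamma$. Also $(b-Ax_t)/t=Ad=\xi$. Condition (3) for $(x_t,t)$ is therefore the same equation as for $(x,\gamma)$. □

## 3 Extrapolation from extreme points

It remains to see when (5) determines $d$. We use the perturbation argument of Li and Swetits (1998), which also appears in Kızılkale and Pınar (2021).

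**Lemma 3** *If $x$ is an extreme point of $X^\gamma$, then the associated matrix $A^TA+W$ is non-singular.*

*Proof* If $(A^TA+W)h=0$, then $\|Ah\|_2^2+\|Wh\|_2^2=0$, so $Ah=0$ and $Wh=0$. For small $\epsilon>0$, replacing $x$ by $x\pm\epsilon h$ changes none of $s$, $Wx$ and $\xi$. By (3) both points lie in $X^\gamma$. Since $x$ is extreme, $h=0$. □

Lemma 2, Proposition 1 and Lemma 3 together give the following.

**Theorem 1** *Let $0<\gamma<\bar\gamma$, $x\in X^\gamma$ and $s=s^\gamma(x)$. Then (5) has a solution $d$ such that $z=x+\gamma d$ solves (1) and conforms to $s$, and such that*

$$z-td\in X^t,\qquad s^t(z-td)=s\qquad\text{for all }t\in(0,\gamma].$$

*If $x$ is an extreme point of $X^\gamma$, in particular if $X^\gamma=\{x\}$, then $d$ is the only solution of (5).*

**Remark 1** Suppose that extreme point minimizers $x^\gamma$ have the same sign vector $s$ for all $\gamma$ in some interval $(0,\gamma^*]$, which may extend beyond $\bar\gamma$. Lemma 2, applied at one small $\gamma$, gives a solution $z$ of $Az=b$ conforming to $s$. By Proposition 1 and Lemma 3, $z$ solves (1) and $x^\gamma+\gamma d=z$ on the whole interval. This recovers Propositions 3 and 4 of Kızılkale and Pınar (2021) as well.

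## 4 Sign constancy and the main theorem

**Theorem 2** *Suppose that (2) has a unique minimizer $x^\gamma$ for all sufficiently small $\gamma>0$. Then there exist $\gamma^*>0$, a sign vector $s$ and a solution $x_0$ of (1) such that:*

(a) *$s^\gamma(x^\gamma)=s$ for all $\gamma\in(0,\gamma^*]$;*

(b) *$s_i=1$ whenever $(x_0)_i>0$, and $s_i=-1$ whenever $(x_0)_i<0$;*

(c) *system (5) has a unique solution $d$, and $x^\gamma+\gamma d=x_0$ for all $\gamma\in(0,\gamma^*]$.*

*In particular, if (1) has a unique solution, then (b) and (c) hold for that solution.*

*Proof* Take any $\gamma^*\in(0,\bar\gamma)$ such that the minimizer is unique on $(0,\gamma^*]$. Apply Theorem 1 to $x^{\gamma^*}$, obtaining $s$, $d$ and $x_0=z$. For each $\gamma\in(0,\gamma^*]$, the point $x_0-\gamma d$ lies in $X^\gamma$ and has sign vector $s$. By uniqueness it equals $x^\gamma$, which proves (a) and (c). Statement (b) holds because $x_0$ conforms to $s$. □

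We close with an example showing that the two restrictions in Theorem 1 are needed.

**Example 1** Let $A=(1\ \ 1)$ and $b=1$. Each $C_s$ is $\{0\}$, a half-line or $\mathbb R$. Hence $\delta=1$, $R=3$ and $\bar\gamma=1/3$.

At $\gamma=1/3$, the point $x=(1/3,\,1/3)^T$ satisfies (3) with $s=0$ and $\xi=1$. The only solution of (5) is $d=0$, and $Ax\ne b$. So the condition $\gamma<\bar\gamma$ cannot in general be relaxed, even to $\gamma\le\bar\gamma$.

For $\gamma<1/3$, the point $x=\frac{1-\gamma}{2}(1,\,1)^T$ satisfies (3) with $s=(1,\,1)^T$ and $\xi=1$. System (5) reduces to $d_1+d_2=1$, so $x+\gamma d$ ranges over the whole line $z_1+z_2=1$. Only the non-negative points of this line solve (1). Thus, at a minimizer that is not extreme, some solution of (5) extrapolates correctly, but an arbitrary one need not.
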